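# THE IMPLICITLY RESTARTED LANCZOS METHOD WITH TWO OR MORE ADAPTIVE LEJA SHIFTS PER CYCLE CONVERGES AT THE CHEBYSHEV RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvetti, Reichel and Sorensen bounded the asymptotic convergence rate of the implicitly restarted Lanczos method when the shifts are Leja points of a fixed interval that reaches the largest eigenvalue. Their algorithms use moving intervals spanned by Ritz values, and the bound does not cover them. We prove that, in exact arithmetic and with $p\ge2$ shifts per cycle, both of these algorithms approximate the $k$ lowest eigenpairs present in the initial vector at the Chebyshev rate of the smallest interval containing the unwanted eigenvalues. The algorithms need no spectral information. The bound holds after every cycle. After $m$ shifts it exceeds the Chebyshev bound by a factor $\exp(O(\ln^3m))$, which depends on eigenvalue gaps and on $k+2$ components of the initial vector, but not on $p$ or the order of the matrix. The exponent is optimal in the worst case, and the result is false for $p=1$.

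**Key words.** Lanczos method, implicit restart, Leja points, rate of convergence.

**AMS subject classification.** 65F15.

## 1. Introduction.

The Implicitly Restarted Lanczos (IRL) method approximates the $k$ smallest eigenvalues of a symmetric matrix $A$ from Krylov subspaces of a fixed dimension $k+p$. In each cycle, $p$ shifts are chosen and the initial vector is multiplied by the polynomial in $A$ that has these zeros. Calvetti, Reichel and Sorensen [8] proposed Leja points as shifts. Their main result [8, Theorem 3.4] bounds the $m$th root of the error after $m$ shifts, as $m\to\infty$, in terms of the Green function of the interval $[a,b]$ that carries the shifts.

That theorem assumes that the interval is fixed and that $b$ is at least the largest eigenvalue. To obtain the best rate, one must also know the eigenvalue at which to place $a$ [8, Theorem 3.5]. The algorithms IRL-LSNI and IRL-LSFLE of [8] instead take both endpoints from Ritz values. Their intervals move, and $b$ stays below the largest eigenvalue until an invariant subspace is found. The shifts may therefore amplify unwanted components. Nevertheless, in [8, Table 5.1] the cost of IRL-LSFLE hardly changes when $p$ is reduced to 2.

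The present paper proves a convergence theorem for the algorithms themselves. Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues present in the initial vector, and let $G$ be the Green function for $[\lambda_{k+1},\lambda_N]$. We show that, for $p\ge2$ and in exact arithmetic, the error in the $i$th Ritz vector, $i\le k$, after $m$ shifts is at most

$$\exp\big(-mG(\lambda_i)+C\ln(\kappa m)(\ln m)^\nu\big).\tag{1.1}$$

Here $C$ is an absolute constant, $\kappa$ is the condition number (3.1), and $\nu=1$ for IRL-LSNI and $\nu=2$ for IRL-LSFLE. Thus the hypotheses on the interval are removed, and the limit is replaced by a bound for every cycle. For $i=k$, the exponent is that of the classical bound for the Lanczos method without restarts [14]. If the relative gap $\gamma$ is small, the leading term in the number of matrix-vector products that suffice for accuracy $\varepsilon$ is about $\ln(1/\varepsilon)/(2\sqrt\gamma)$, even for subspaces of dimension $k+2$.

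Adaptive Leja shifts have been used in later methods, e.g., [3], but we know of no earlier convergence proof for them. Beattie, Embree and Rossi [5] and Beattie, Embree and Sorensen [6] bound the error for general matrices in terms of the filter polynomial. This gives rates when the shifts are well distributed on a set known to contain the unwanted eigenvalues. For exact shifts, Sorensen [15] and Aishima [1] prove convergence without a rate. Estimates that treat each cycle separately, such as those in [11, 18], gain a factor $1+O(p^2\gamma)$ per cycle in the worst case. For fixed $p$, they give a cost of order $1/\gamma$.

Related results exist for other methods. Casulli, Kressner and Shao [9] replace restarting by compression. They stay close to the unrestarted Lanczos method itself, with a basis whose size grows with $\ln(1/\gamma)$ and $\ln(1/\varepsilon)$. Power iterations with adaptive momentum, which aim at one eigenvector and damp an interval centered at the origin, are discussed in [4]. For linear systems, Pronzato and Zhigljavsky [12] obtain asymptotic rates for gradient methods whose parameters have the arcsine distribution on a subinterval of the spectrum.

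Our main observation is that the adaptive shifts are, from the first step on, approximate Leja points for the *unknown* interval $[\lambda_{k+1},\lambda_N]$. For nested intervals this follows from a Gauss quadrature argument in the style of the Chebyshev–Markov–Stieltjes inequalities [16]. For a free left endpoint it also depends on the particular weight function of [8]. Approximate Leja points have been studied in [2, 7], and we estimate their polynomials by the method of Andrievskii and Nazarov [2].

Section 2 states the algorithms, and Section 3 proves (1.1). Section 4 modifies the method so that it attains the rate of the smaller interval $[\lambda_{k+p+1},\lambda_N]$ with the same number of Lanczos vectors. Section 5 gives examples on sharpness, and Section 6 concludes.

## 2. The IRL method with adaptive Leja shifts.

Let $A\in\mathbf R^{n\times n}$ be symmetric. We expand the unit initial vector as

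$$v=\sum_{i=1}^Ns_iu_i,\qquad s_i>0,\qquad Au_i=\lambda_iu_i,\qquad\lambda_1<\dots<\lambda_N,$$

where the $u_i$ are the normalized nonzero projections of $v$ onto the eigenspaces of $A$. Multiple eigenvalues are allowed. All vectors below lie in the span of the $u_i$. Let $k\ge1$, put $l=k+p$, and assume that $l<N$. Arithmetic is exact throughout.

Given shifts $z_0,z_1,\dots$, define

$$\psi_m(z)=\prod_{j<m}(z-z_j),\qquad v_m^+=\psi_m(A)v,\qquad\mathbf E_d(A,y)=\operatorname{span}\{y,Ay,\dots,A^{d-1}y\}.$$

Let $m$ be a multiple of $p$. After $m$ shifts and $l+m$ matrix-vector products, the IRL method holds a Lanczos factorization

$$AV=VH+fe_l^T,\tag{2.1}$$

where the columns of $V$ are an orthonormal basis of $\mathbf E_l(A,v_m^+)$; see [8, Section 2]. We denote the eigenvalues of $H$ by $\theta_1<\dots<\theta_l$ and the associated unit Ritz vectors by $x_1,\dots,x_l$. The matrix $H$ defines a Gauss rule [10]: for polynomials $F$,

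$$(v_m^+)^TF(A)v_m^+=\|v_m^+\|^2\,e_1^TF(H)e_1,\qquad\deg F\le2l-1.\tag{2.2}$$

ALGORITHM 2.1. IRL-LSNI *and* IRL-LSFLE:

1. Compute (2.1) from $v$, and set $m=0$.
2. If $m=0$, set $[a,b]=[\theta_{k+1},\theta_l]$. Otherwise replace $b$ by $\max\{b,\theta_l\}$, and replace $a$ by $\min\{a,\theta_{k+1}\}$ (IRL-LSNI) or by $\theta_{k+1}$ (IRL-LSFLE).
3. For $j=m,\dots,m+p-1$, choose $z_j\in[a,b]$ such that
$$|(z_j-\theta_{k+1})\psi_j(z_j)|\ge\tfrac14\max_{a\le z\le b}|(z-\theta_{k+1})\psi_j(z)|.\tag{2.3}$$
4. Apply these shifts, take $p$ Lanczos steps, increase $m$ by $p$, and go to 2. □

Algorithms 4.3 and 4.4 of [8] take an exact maximizer in (2.3). The factor $\frac14$ also permits maximization on a sufficiently fine grid. We write $[a_j,b_j]$ for the interval from which $z_j$ is chosen. By Cauchy interlacing, it is contained in

$$\mathbf K=[\lambda_{k+1},\lambda_N].$$

Hence no shift removes any of $u_1,\dots,u_k$. If the Lanczos process finds an invariant subspace, that subspace contains these vectors and the algorithm terminates. Our statements concern the cycles before this event.

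The Green function for $\mathbf K$ with pole at infinity is the function $G\ge0$ given by

$$\cosh G(z)=\frac{|z-\lambda_{k+1}|+|z-\lambda_N|}{\lambda_N-\lambda_{k+1}}.\tag{2.4}$$

Let $\|\cdot\|_J$ denote the maximum norm on a real interval $J$ of length $h>0$. We use three classical inequalities for polynomials $P$ [13, 17]:

$$|P(z)|\le e^{mG(z)}\|P\|_{\mathbf K},\qquad\deg P\le m,\quad z\in\mathbf C,\tag{2.5}$$

$$|P(x)|\le4\|P\|_J,\qquad\deg P\le m,\quad x\in\mathbf R,\quad\operatorname{dist}(x,J)\le h/m^2,\tag{2.6}$$

$$h\|P\|_J\le2m^2\|(\cdot-y)P\|_J,\qquad\deg P<m,\quad y\in J.\tag{2.7}$$

The first is the Bernstein–Walsh inequality. The second follows from the extremal growth of the Chebyshev polynomial $T_m$, since $T_m(1+2/m^2)\le\cosh2<4$. The third follows from the mean value theorem and Markov's inequality applied to $(\cdot-y)P$.

## 3. Convergence analysis.

In this section $p\ge2$, and $\nu$ is as in (1.1). Define

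$$D=\lambda_N-\lambda_1,\qquad\sigma=\min\{s_1,\dots,s_{k+1},s_N\},$$

$$\Delta=\min_{i\le k+1}\prod_{q\le k+1,\ q\ne i}\frac{|\lambda_i-\lambda_q|}{D},\qquad\kappa=\frac{k+1}{\sigma\Delta}.\tag{3.1}$$

Since $\Delta\le1$ and $\sigma^2\le1/3$, we have $\kappa>3$. The algorithm, the number $\kappa$ and the values $G(\lambda_i)$ are invariant under increasing affine maps of the spectrum. In the lemmas and in all proofs of this section we therefore take $\mathbf K=[0,1]$.

The first lemma shows that the filter cannot become very large at the endpoints of $\mathbf K$ without the Ritz values detecting it.

LEMMA 3.1. *Let $m\ge2$ and $R=16\kappa m^5$. For both algorithms and $0\le j<m$,*

$$\max\{|\psi_j(0)|,\ \|\psi_j\|_{[a_j,1]}\}\le R\,|\psi_j(z_j)|.\tag{3.2}$$

*For IRL-LSFLE, moreover,*

$$z_j\ge\frac{b_j}{8m^2}\ge\frac1R.\tag{3.3}$$

*Proof.* Suppose that the cycle in which $z_j$ is chosen begins after $t$ shifts, and let the $\theta_i$ be its Ritz values. Let $J=[a_j,b_j]$ have length $h$, and let its subinterval $I=[\theta_{k+1},\theta_l]$ have length $h'>0$. Put $r(z)=\prod_{i\le k}(z-\theta_i)$.

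First assume that $j\le t+p-2$. The polynomial

$$F=(\psi_j/\psi_t)^2\,r^2\,(z-\theta_{k+1})(\theta_l-z)$$

has degree at most $2l-2$ and is nonnegative at every Ritz value. By (2.2),

$$\sum_{i=1}^Ns_i^2\psi_j(\lambda_i)^2r(\lambda_i)^2(\lambda_i-\theta_{k+1})(\theta_l-\lambda_i)\ge0.$$

The positive terms come from eigenvalues in $I$, and their sum is at most $(h'/2)^2\|r\|_I^2\|\psi_j\|_J^2$. Hence every eigenvalue $\lambda_i$ at distance $d'>0$ from $I$ satisfies

$$s_i|r(\lambda_i)\psi_j(\lambda_i)|\le\frac{h'}{2\sqrt{d'(d'+h')}}\,\|r\|_I\|\psi_j\|_J.\tag{3.4}$$

Let $\xi\in\{0,1\}$ and $d=\operatorname{dist}(\xi,J)$. We claim that

$$(d+h)|\psi_j(\xi)|\le\kappa mh\|\psi_j\|_J.\tag{3.5}$$

If $d\le h/m^2$, this follows from (2.6), because $4(d+h)\le5h\le\kappa mh$. Otherwise we select an index $i$ with

$$\operatorname{dist}(\lambda_i,I)\ge d,\qquad|\psi_j(\xi)|\le|\psi_j(\lambda_i)|,\qquad\|r\|_I\le\kappa s_i|r(\lambda_i)|.\tag{3.6}$$

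For $\xi=1$ we can take $i=N$, since $r$ is positive and increasing to the right of $\theta_k$. For $\xi=0$, every $i\le k+1$ satisfies the first two conditions, since $\lambda_i\le0$ and all shifts are nonnegative. As $r$ is monic of degree $k$,

$$\sum_{i=1}^{k+1}\frac{r(\lambda_i)}{\prod_{q\le k+1,\,q\ne i}(\lambda_i-\lambda_q)}=1.$$

So some $i\le k+1$ has $|r(\lambda_i)|\ge\Delta D^k/(k+1)$. Since $\|r\|_I\le D^k$, this index satisfies the third condition.

The fraction in (3.4) increases with $h'$ and decreases with $d'$. Thus (3.4) and (3.6) give

$$(d+h)|\psi_j(\xi)|\le\tfrac12\kappa h\sqrt{1+h/d}\;\|\psi_j\|_J,$$

and (3.5) follows from $h/d<m^2$.

Now let $j=t+p-1$. Because $p\ge2$, the index $j-1$ belongs to the same cycle. By (3.5) for $j-1$ and by (2.7),

$$|\psi_j(\xi)|\le(d+h)|\psi_{j-1}(\xi)|\le\kappa mh\|\psi_{j-1}\|_J\le2\kappa m^3\|\psi_j\|_J.$$

So $|\psi_j(\xi)|\le2\kappa m^3\|\psi_j\|_J$ for every $j<m$. Next, (2.7) and (2.3) yield

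$$\|\psi_j\|_J\le8m^2\,\frac{|z_j-\theta_{k+1}|}{h}\,|\psi_j(z_j)|\le8m^2|\psi_j(z_j)|.\tag{3.7}$$

No zero of $\psi_j$ exceeds $b_j$, so $|\psi_j|$ is nondecreasing on $[b_j,1]$. This proves (3.2).

For IRL-LSFLE we have $\theta_{k+1}=a_j\ge0$, and the first inequality in (3.7) gives $z_j\ge a_j+h/(8m^2)\ge b_j/(8m^2)$. Finally, (3.5) with $j=0$ and $\xi=1$ reads $1-a_0\le\kappa m(b_0-a_0)$. Hence $b_j\ge b_0\ge1/(\kappa m)$, and (3.3) follows. □

When the left endpoint is free, earlier shifts may lie to the left of $a_j$, and $|\psi_j|$ may have local maxima there that Step 3 does not see. The next lemma controls them.

LEMMA 3.2. *Let $m\ge2$. Put $Q=R$ for IRL-LSNI and $Q=R^{11+4\ln m}$ for IRL-LSFLE. Then*

$$\|\psi_j\|_{\mathbf K}\le Q\,|\psi_j(z_j)|,\qquad0\le j<m.\tag{3.8}$$

*Proof.* For IRL-LSNI, all zeros of $\psi_j$ lie in $[a_j,b_j]$. Thus $|\psi_j|$ is nonincreasing on $[0,a_j]$, and (3.8) follows from (3.2).

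For IRL-LSFLE, put

$$\varphi_j(x)=\frac{\psi_j(x)}{\psi_j(0)}=\prod_{i<j}\Big(1-\frac x{z_i}\Big),\qquad S=R^{8+4\ln m}.$$

By (3.2), it suffices to show that $\|\varphi_j\|_{\mathbf K}\le R^2S$ for $j<m$. Let $T$ be the first index below $m$ with $b_T\ge\frac12$, and let $T=m$ if there is none.

We first show that $\|\varphi_j\|_{\mathbf K}\le S$ for $j\le T$. This is clear for $j=0$. For $j<T$, the points $z_0,\dots,z_j$ lie in $(0,b_j]\subset(0,\frac12)$, and (3.2) gives

$$\prod_{i<j}\frac{1-z_i}{|z_j-z_i|}\le R.\tag{3.9}$$

Every factor is at least $1/(2b_j)>1$. Together with (3.3), this yields

$$1/z_j\le16m^2R^{1/j},\qquad1\le j<T.\tag{3.10}$$

If $z_i\ge\frac14$, then $|z_j-z_i|\le z_i$. By (3.9), the product of $(1-z_i)/z_i$ over these indices $i<j$ is at most $R$. If $z_i<\frac14$, then $|z_j-z_i|\le\frac12-z_i$, so the factor in (3.9) is at least 2. There are therefore at most $\log_2R$ such indices. For them we bound $1/z_i$ by (3.10), or by $R$ if $i=0$. We obtain, for $j<T$,

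$$\|\varphi_j\|_{\mathbf K}\le\prod_{i<j}\frac{1-z_i}{z_i}\le R^2\,R^{1+\ln m}\,(16m^2)^{\log_2R}\le R^{7+4\ln m}.$$

One more shift increases the norm by a factor of at most $R$. This proves the bound $S$ for all $j\le T$.

Next we show by induction that

$$|\varphi_j(x)|\le RSx,\qquad1/R\le x\le\tfrac12,\quad T\le j\le m.\tag{3.11}$$

This holds for $j=T$. Assume it for some $j<m$. If $x\le z_j$, then $|\varphi_{j+1}(x)|\le|\varphi_j(x)|$. If $z_j<x\le\frac12$, then $x\in[a_j,b_j]$, and (2.3) gives

$$|\varphi_j(x)|\le4\,\frac{z_j-a_j}{x-a_j}\,|\varphi_j(z_j)|\le\frac{4z_j}x\,|\varphi_j(z_j)|.$$

By (3.3), the induction hypothesis applies at $z_j$. Hence

$$|\varphi_{j+1}(x)|=\frac{x-z_j}{z_j}\,|\varphi_j(x)|\le RS\,\frac{4z_j(x-z_j)}x\le RSx,$$

which proves (3.11).

Finally, let $T\le j<m$ and $x\in\mathbf K$. If $z_j\ge\frac12$ or $x\le z_j$, then $|\varphi_{j+1}(x)|\le|\varphi_j(x)|$. Otherwise (3.2) and (3.11) give

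$$|\varphi_{j+1}(x)|\le R\,|\varphi_j(z_j)|/z_j\le R^2S.$$

By induction, $\|\varphi_j\|_{\mathbf K}\le R^2S$ for all $j\le m$. □

We now turn (3.8) into a lower bound for the filter. The backward switching of reference points and the weighted geometric mean in the following proof are due to Andrievskii and Nazarov [2]. We apply them at a point that is separated from the nodes. This gives an exponent linear in $\ln Q$, where a direct use of [2, Theorem 2] would give a quadratic one.

LEMMA 3.3. *Let $z_0,\dots,z_{m-1}\in\mathbf K=[0,1]$ satisfy (3.8) for some $Q\ge1$. Let $0<\rho\le1$, and let $\zeta\in\mathbf C$ satisfy $|\zeta-z_j|\ge\rho$ for all $j<m$. Then*

$$\|\psi_m\|_{\mathbf K}\le(3Q/\rho)^{11\ln(4/\rho)}\,|\psi_m(\zeta)|.$$

*Proof.* Translate $\mathbf K$ so that its point nearest to $\zeta$ is the origin. Then $\mathbf K\subset[-1,1]$, and $d_j=|\zeta-z_j|$ satisfies $d_j\ge\max\{|z_j|,\rho\}$. Write $W_j=\|\psi_j\|_{\mathbf K}$. Call a pair $(y,M)$ *valid at $t$* if

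$$W_m\le M\,W_s\prod_{s\le j<t}|y-z_j|\prod_{t\le j<m}d_j\qquad\text{for all }0\le s\le t.$$

We use three facts.

(a) The pairs $(\pm2,1)$ are valid at $m$, since $W_m\le W_s$ and $|\pm2-z_j|\ge1$.

(b) If $(y,M)$ is valid at $t+1$, then $(y,M|y-z_t|/d_t)$ is valid at $t$.

(c) If $(y,M)$ is valid at $t<m$, then so is $(z_t,QM)$. To see this, take $s=t$ for the given pair, and use $W_t\le Q|\psi_t(z_t)|\le QW_s\prod_{s\le j<t}|z_t-z_j|$.

Starting from (a), we decrease $t$ from $m$ to 0 and maintain two valid pairs $(-\alpha,M_-)$ and $(\beta,M_+)$, with $0<\alpha\le2$ and $0\le\beta\le2$. We follow the quantity

$$\Phi=M_-^{\beta/(\alpha+\beta)}M_+^{\alpha/(\alpha+\beta)},$$

which initially equals 1. To pass from $t+1$ to $t$, put $z=z_t$ and apply (b) to both pairs. This multiplies $\Phi$ by

$$\tau=\big(|z+\alpha|^\beta|z-\beta|^\alpha\big)^{1/(\alpha+\beta)}/d_t.$$

Suppose that $z\ge0$. For $z<0$, the roles of the two pairs are interchanged. In each of the following cases $\tau\le1$:

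- If $z\ge\beta$, the weighted arithmetic-geometric mean inequality gives $\tau\le z/d_t\le1$.
- If $\frac45\beta\le z<\beta$, then $\tau^{\alpha+\beta}\le(1+\alpha/z)^\beta(\beta/z-1)^\alpha\le(e^{5/4}/4)^\alpha\le1$.
- If $z<\beta\le\rho/2$, then $\tau^{\alpha+\beta}\le(1+\alpha/\rho)^\beta2^{-\alpha}\le(e^{1/2}/2)^\alpha\le1$.

In the remaining case, $\beta>\rho/2$ and $z<\frac45\beta$. Here we use $\tau\le3/\rho$. After applying (b), we put $M=\min\{M_-,M_+\}$ and replace the second pair by $(z,QM)$, which is valid by (c). Since $z<\beta$, the new value of $\Phi$ is at most

$$QM(M_-/M)^{z/(\alpha+z)}\le QM(M_-/M)^{\beta/(\alpha+\beta)}\le QM_-^{\beta/(\alpha+\beta)}M_+^{\alpha/(\alpha+\beta)}.$$

A step with a replacement therefore multiplies $\Phi$ by at most $3Q/\rho$.

Each replacement multiplies $\alpha$ or $\beta$ by less than $\frac45$, and it occurs only while that number exceeds $\rho/2$. The number of replacements is thus at most

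$$2+\frac{2\ln(4/\rho)}{\ln(5/4)}\le11\ln(4/\rho).$$

At $t=0$, validity gives $W_m\le\min\{M_-,M_+\}\,|\psi_m(\zeta)|\le\Phi\,|\psi_m(\zeta)|$. □

The next theorem is the counterpart of [8, Theorem 3.3] for adaptive shifts.

THEOREM 3.4. *Let $p\ge2$ and $m\ge2$. There is an absolute constant $C_0$ such that the filters of Algorithm 2.1 satisfy*

$$\frac{e^{mG(z)}}{B_m}\le\frac{|\psi_m(z)|}{\|\psi_m\|_{\mathbf K}}\le e^{mG(z)}\qquad\text{whenever }G(z)\ge1/m,\tag{3.12}$$

*with $e\le B_m\le\exp\big(C_0\ln(\kappa m)(\ln m)^\nu\big)$. If the algorithm does not terminate, then the limit distribution of its shifts is the arcsine distribution on $\mathbf K$.*

*Proof.* The upper bound is (2.5). By (2.4), $\cosh G(z)\le1+2\operatorname{dist}(z,\mathbf K)$. So every point of the ellipse $G(z)=1/m$ has distance at least $\rho=1/(4m^2)$ from $\mathbf K$. Lemmas 3.2 and 3.3 give the lower bound on this ellipse, with

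$$B_m=e\,(12m^2Q)^{11\ln(16m^2)}.$$

This number has the stated size. The function $\ln|\psi_m|-mG$ is harmonic outside $\mathbf K$, including at infinity. By the minimum principle, the lower bound also holds outside the ellipse.

Letting $z\to\infty$ in (3.12) shows that $\|\psi_m\|_{\mathbf K}^{1/m}\to\frac14$, the capacity of $\mathbf K$. Hence $\frac1m\ln|\psi_m(z)|\to G(z)-\ln4$ outside $\mathbf K$. Every weak limit of the normalized counting measures of the shifts thus has the same logarithmic potential outside $\mathbf K$ as the arcsine distribution. It therefore has the same moments and coincides with it. □

We can now prove the main result. The passage from the filter to the Ritz pairs follows standard lines; see [14].

THEOREM 3.5. *There is an absolute constant $C$ with the following property. Let Algorithm 2.1 be applied with $p\ge2$, let $m$ be a positive multiple of $p$, and put*

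$$\varepsilon_{i,m}=\exp\big(-mG(\lambda_i)+C\ln(\kappa m)(\ln m)^\nu\big),$$

*where $\nu=1$ for IRL-LSNI and $\nu=2$ for IRL-LSFLE. Then, after $m$ shifts and for $1\le i\le k$,*

$$\operatorname{dist}\{\mathbf E_k(A,v_m^+),u_i\}\le\varepsilon_{i,m},\qquad\sin\angle(x_i,u_i)\le\varepsilon_{i,m},\qquad0\le\theta_i-\lambda_i\le D\varepsilon_{i,m}^2.$$

*Proof.* Fix $i$ and put $\eta=\kappa B_me^{-mG(\lambda_i)}$. For a suitable absolute $C$ we have $(1+\kappa)\eta\le\varepsilon_{i,m}$. We may assume that $\eta\le1/\kappa$, since otherwise the assertions are trivial. Then $G(\lambda_i)\ge1/m$, because $B_m\ge e$.

For $q\le i$, let $P_q$ be the polynomial of degree $k-1$ that equals 1 at $\lambda_q$ and vanishes at the other points $\lambda_1,\dots,\lambda_k$. Then $\|P_q\|_{\mathbf K}\le1/\Delta$. The space $\mathbf E_k(A,v_m^+)$ contains

$$y_q=\frac{P_q(A)v_m^+}{s_q\psi_m(\lambda_q)}=u_q+f_q,\qquad f_q\in\operatorname{span}\{u_{k+1},\dots,u_N\}.$$

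Since $G(\lambda_q)\ge G(\lambda_i)$, Theorem 3.4 gives

$$\|f_q\|\le\frac{\|\psi_m\|_{\mathbf K}}{\sigma\Delta|\psi_m(\lambda_q)|}\le\frac\eta{k+1}.\tag{3.13}$$

The case $q=i$ proves the first assertion.

Up to scaling, every nonzero vector in the span of $y_1,\dots,y_i$ has the form $y=u+w$. Here $u$ is a unit vector in the span of $u_1,\dots,u_i$, the vector $w$ lies in the span of $u_{k+1},\dots,u_N$, and $\|w\|\le\eta$. Thus $\|y\|\ge1$ and $y^T(A-\lambda_iI)y\le D\eta^2$. The Courant–Fischer theorem yields $0\le\theta_i-\lambda_i\le D\eta^2$, which proves the third assertion. In the same way, $\theta_q-\lambda_q\le D\eta^2$ for $q<i$.

Consecutive numbers among $\lambda_1,\dots,\lambda_{k+1}$ differ by at least $\Delta D\ge2D/\kappa$. Using $\theta_q\le\lambda_q+D/\kappa^2$ for $q<i$ and $\theta_q\ge\lambda_{i+1}$ for $q>i$, we obtain

$$|\theta_q-\lambda_i|\ge D/\kappa,\qquad q\ne i.$$

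Let $\Pi$ be the orthogonal projector onto $\mathbf E_l(A,v_m^+)$. By (3.13), $\|u_i-\Pi u_i\|\le\eta$, so

$$\|\Pi(A-\lambda_iI)\Pi u_i\|=\|\Pi(A-\lambda_iI)(u_i-\Pi u_i)\|\le D\eta.$$

Expanding $\Pi u_i$ in Ritz vectors, we see that its component orthogonal to $x_i$ has norm at most $\kappa\eta$. Hence $\sin\angle(x_i,u_i)\le(1+\kappa)\eta$. □

Let $\gamma=(\lambda_{k+1}-\lambda_k)/(\lambda_N-\lambda_{k+1})$ and $g=G(\lambda_k)=2\operatorname{arcsinh}\sqrt\gamma$.

COROLLARY 3.6. *Let $p\ge2$, $0<\varepsilon\le1$ and $Y=3+g^{-1}\ln(\kappa/\varepsilon)$. There is an absolute constant $C_1$ such that $\varepsilon_{i,m}\le\varepsilon$ for all $i\le k$ whenever*

$$m\ge m_*=21+\frac{\ln(1/\varepsilon)+C_1\ln(\kappa Y)(\ln Y)^\nu}{g}.$$

*Proof.* Put $\phi(m)=C\ln(\kappa m)(\ln m)^\nu$. For $C_1\ge1$ we have $m_*\le2C_1Y^4$, and therefore

$$\phi(m_*)\le C\,(4+\ln(2C_1))^3\ln(\kappa Y)(\ln Y)^\nu.$$

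If $C_1$ is large enough, then $m_*g-\phi(m_*)\ge\ln(1/\varepsilon)\ge0$. Since $\phi(m)/m$ decreases for $m\ge21$, the function $m(g-\phi(m)/m)$ increases for $m\ge m_*$. □

Thus $m_*+k+2p$ matrix-vector products suffice, and $m_*$ does not depend on $p$. This agrees with the behavior reported in [8, Table 5.1].

If $v$ is uniformly distributed on the unit sphere, then $\Pr(|u^Tv|\le t)\le t\sqrt n$ for each unit vector $u$. With probability at least $1-\delta$ we then have $\sigma\ge\delta/((k+2)\sqrt n)$, so $n$ enters $m_*$ only through logarithms.

The left endpoint was freed in [8] with the aim of approaching the faster rate of the interval $[\lambda_{l+1},\lambda_N]$. The next theorem shows that, asymptotically, no gain occurs unless shifts fall extremely close to eigenvalues.

THEOREM 3.7. *Let $p\ge2$, and assume that Algorithm 2.1 does not terminate. Assume also that $p+1$ fixed eigenvalues among $\lambda_{k+1},\dots,\lambda_N$ have distance at least $\exp(-o(\sqrt m))$ from $\{z_0,\dots,z_{m-1}\}$. Then, as $m\to\infty$ through multiples of $p$,*

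$$\big(\operatorname{dist}\{\mathbf E_l(A,v_m^+),u_i\}\big)^{1/m}\to e^{-G(\lambda_i)},\qquad1\le i\le k.$$

*Proof.* The upper bound follows from Theorem 3.5. Let $\mathcal I$ consist of $1,\dots,k$ and the indices of the given eigenvalues. Put $\pi(z)=\prod_{q\in\mathcal I}(z-\lambda_q)$ and

$$y=\sum_{q\in\mathcal I}\frac{u_q}{s_q\psi_m(\lambda_q)\pi'(\lambda_q)}.$$

For a polynomial $P$, the number $y^TP(A)v_m^+$ is a divided difference of $P$ of order $l$. It vanishes when $\deg P<l$, so $y$ is orthogonal to $\mathbf E_l(A,v_m^+)$. Consequently,

$$\operatorname{dist}\{\mathbf E_l(A,v_m^+),u_i\}\ge\frac{|u_i^Ty|}{\|y\|}\ge c\,\frac{\min_{q\in\mathcal I}|\psi_m(\lambda_q)|}{|\psi_m(\lambda_i)|},\tag{3.14}$$

where $c>0$ is independent of $m$. By Lemmas 3.2 and 3.3, the minimum is at least $e^{-o(m)}\|\psi_m\|_{\mathbf K}$. Now apply (2.5) to the denominator. □

## 4. An algorithm for the optimal interval.

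For subspaces of dimension $l$, the best interval in [8, Theorem 3.5] is $[\lambda_{l+1},\lambda_N]$. It is remarked in [8, Section 4] that this interval is hard to estimate from the matrices $H$. Algorithm 2.1 with parameters $(l,p)$ in place of $(k,p)$ attains its rate, but needs $l+p$ Lanczos vectors. We show that the shifts of this larger run can be computed with $l$ vectors.

Let $\tilde\psi_m$ denote the filters of the larger run, and define

$$\mathcal L_m(F)=v^T\tilde\psi_m(A)^2F(A)v.$$

The Ritz values of the larger run are the zeros of the orthogonal polynomial of degree $l+p$ for $\mathcal L_m$. They are determined by the values of $\mathcal L_m$ on polynomials of degree at most $2(l+p)-1$. We recover these values by the classical device of modifying a moment functional by a polynomial factor; see [10].

ALGORITHM 4.1.

1. Compute (2.1) from $v$, and record $\mathcal L_0(F)=e_1^TF(H)e_1$ for $\deg F\le2l-1$. Put $\chi(z)=(z-\theta_l)^p$. Apply the $p$ zeros of $\chi$ as shifts, take $p$ Lanczos steps, and set $m=0$.
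2. With the current matrix $H$, extend $\mathcal L_m$ to degree $2(l+p)-1$ by
$$\mathcal L_m(\chi^2F+r)=\mathcal L_m(\chi^2)\,e_1^TF(H)e_1+\mathcal L_m(r),\qquad\deg F<2l,\quad\deg r<2p.$$
3. Compute the Ritz values of the larger run from $\mathcal L_m$, and determine its next $p$ shifts as in Algorithm 2.1. Let $\omega$ be the monic polynomial with these zeros.
4. Record $\mathcal L_{m+p}(F)=\mathcal L_m(\omega^2F)$ for $\deg F\le2l-1$. Apply the shifts to (2.1), take $p$ Lanczos steps, increase $m$ by $p$, and go to 2. □

Compared with Algorithm 2.1, this requires $O(l)$ further scalars to be carried between cycles.

THEOREM 4.2. *Let $p\ge2$ and $N>l+p$. Let $\tilde G$ be the Green function for $[\lambda_{l+1},\lambda_N]$, and let $\tilde\kappa$ be given by (3.1) with $l$ in place of $k$. Let $m$ be a positive multiple of $p$ that is reached before either Algorithm 4.1 or the larger run finds an invariant subspace. Then the $l$-dimensional subspace $\mathbf E$ held by Algorithm 4.1 after $l+p+m$ matrix-vector products satisfies*

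$$\operatorname{dist}\{\mathbf E,u_i\}\le\Big(\frac D{\lambda_l-\lambda_i}\Big)^p\exp\big(-m\tilde G(\lambda_i)+C\ln(\tilde\kappa m)(\ln m)^\nu\big),\qquad1\le i<l.$$

*Proof.* We claim that, on entering Step 2, the initial vector of (2.1) is proportional to $\chi(A)\tilde\psi_m(A)v$ and $\mathcal L_m$ is known up to degree $2l-1$. For $m=0$ this follows from (2.2).

Assume the claim for $m$. Since $2p\le2l-1$, the number $\mathcal L_m(\chi^2)=\|\chi(A)\tilde\psi_m(A)v\|^2$ is known. The formula in Step 2 then follows from (2.2). By division with remainder, it covers all polynomials of degree at most $2(l+p)-1$. So Step 3 produces shifts of the larger run, $\tilde\psi_{m+p}=\omega\tilde\psi_m$, and Step 4 establishes the claim for $m+p$.

It follows that $\mathbf E=\chi(A)\mathbf E_l(A,\tilde\psi_m(A)v)$. We may assume that the exponential in the theorem is less than 1. By (3.13) for the larger run, $\mathbf E_l(A,\tilde\psi_m(A)v)$ then contains a vector $u_i+f_i$ with $\|f_i\|$ at most this exponential. Hence $\mathbf E$ contains $u_i+\chi(A)f_i/\chi(\lambda_i)$. The zero of $\chi$ lies in $[\lambda_l,\lambda_N]$, so $\|\chi(A)f_i\|\le D^p\|f_i\|$ and $|\chi(\lambda_i)|\ge(\lambda_l-\lambda_i)^p$. □

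## 5. Examples.

The first example is the classical Chebyshev construction. It shows that the coefficient of $m$ in Theorem 3.5 cannot be improved by any choice of shifts, or by omitting restarts.

*Example 5.1.* Fix $k$, $p$ and $\lambda_1<\dots<\lambda_k<0$. Given $m$, put $d=m+l-1$. Let the remaining eigenvalues be the $d+1$ points of $[0,1]$ at which $|T_d(2x-1)|=1$, and let all $s_q$ be equal. Then $\mathbf K=[0,1]$ and $\kappa=O(\sqrt m)$, so

$$\varepsilon_{i,m}=\exp\big(-mG(\lambda_i)+O(\ln^{\nu+1}m)\big).$$

If $\deg P\le d$ and $i\le k$, then Lagrange interpolation at these $d+1$ points gives

$$|P(\lambda_i)|\le|T_d(2\lambda_i-1)|\max_{q>k}|P(\lambda_q)|\le e^{dG(\lambda_i)}\max_{q>k}|P(\lambda_q)|.$$

Therefore every nonzero $y$ in the full Krylov subspace $\mathbf E_{m+l}(A,v)$ satisfies $\tan\angle(y,u_i)\ge e^{-(m+l-1)G(\lambda_i)}$. □

The second example shows that the assumption $p\ge2$ is necessary.

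*Example 5.2.* Let $k=p=1$ and $t>1$. Put

$$A=\operatorname{diag}(-t,-1,-1/t,1),\qquad w=(\sqrt{2t},\ t+1,\ \sqrt{2t},\ t-1)^T,\qquad v=w/\|w\|.$$

With $h_m=t^{m+1}+t^{-m}$, direct calculation gives

$$w^TA^{2m+1}w=-2h_m^2,\qquad w^TA^{2m+2}w=2h_mh_{m+1}.$$

In the basis $A^mw,A^{m+1}w$, the quadratic form of $A$ thus has the matrix

$$-2\begin{pmatrix}h_m^2&-h_mh_{m+1}\\-h_mh_{m+1}&h_{m+1}^2\end{pmatrix},$$

which is singular and negative semidefinite. So the larger Ritz value from $\mathbf E_2(A,A^mv)$ is 0 for every $m$. By induction, both algorithms keep the interval $\{0\}$, and all shifts vanish.

The derivation of (3.14) is valid for $p=1$. With $\mathcal I=\{1,2,4\}$ it gives

$$\operatorname{dist}\{\mathbf E_2(A,v_m^+),u_1\}\ge c\,t^{-m}.$$

On the other hand, $e^{G(\lambda_1)}=t+\sqrt{t^2-1}>t$, so the conclusion of Theorem 3.5 fails. As $\gamma=(t-1)/2\to0$, the exponent $\ln t$ behaves like $2\gamma$ instead of $2\sqrt\gamma$. □

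## 6. Conclusion.

In exact arithmetic and with at least two shifts per cycle, the adaptive algorithms of [8] attain the Chebyshev rate of $[\lambda_{k+1},\lambda_N]$ without knowing either endpoint. The error bound holds after every cycle, and its exponent is optimal in the worst case. One shift per cycle does not suffice. With $O(k+p)$ further scalars, the rate of $[\lambda_{k+p+1},\lambda_N]$ is attained as well.

We do not claim that the powers of $\ln m$ in (1.1) are optimal. The effect of rounding errors, in particular on the moment computations of Algorithm 4.1, has not been analyzed. Block methods and interior eigenvalues also remain to be treated.
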